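# Limits to the speedup of the Goore game by modules of learning automata

Claude

*Autonomous unpublished manuscript*

**Abstract**

Thathachar and Arvind accelerated the $L_{R-I}$ solution of the $N$-player Goore game by replacing each player with a module of $n$ automata. They suggested that forming more teams from the same automata might accelerate it further. This paper determines the order of the convergence time from the uniform initial state, for a fixed small error probability and the best constant learning parameter. The mean payoff is a fixed unimodal function with values in $(0,1)$ and a regular interior peak. Near ties at the peak are excluded, and the upper bounds require the second moment of the payoff to be Lipschitz. For a smooth peak, the time is $\Theta(n^{-1}N^4\log N)$ when $n\le N^2$, and no module size improves on the order $N^2\log N$. For a peak with a corner, it is $\Theta((N^2/n+n)\log N)$ when $n\le N^{3/2-\nu}$, for any fixed $\nu>0$, so that large modules slow the learning down. The lower bounds hold even for noise-free payoffs. They also hold for every balanced choice of teams made before the actions are drawn, including the use of all $n^N$ teams.

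**Keywords:** Learning automata, Goore game, parallel learning algorithm, convergence time, lower bounds.

## 1. Introduction

In Tsetlin's Goore game [1], $N$ players choose between two actions. They receive a common random payoff whose mean is a function $g$ of the fraction choosing the first action. The players do not communicate, and yet exactly the right number of them must settle on that action.

Thathachar and Arvind [2] studied this game for learning automata (LA) using the $L_{R-I}$ algorithm [3]. They identified the stable points of the associated ODE with the pure Nash equilibria, refining results on general common payoff games [4]. They also observed that accuracy calls for a much smaller learning parameter as $N$ grows. Their remedy, Algorithm A1, gives each player a module of $n$ LA and plays $n$ games at once (see also [5]). In most of their simulations the speedup is about $n$. Their concluding section proposes recombining the members of the modules into a larger number of teams.

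Three questions arise. How does the convergence time grow with $N$? How long does the linear speedup last? How much is gained by additional teams? The ODE cannot settle them. From the uniform initial state it keeps all the action probabilities equal, and so never reaches an optimal profile. The players are separated by random fluctuations, and these are what a module suppresses.

This paper answers the three questions for a fixed unimodal $g$ with values in $(0,1)$ and an interior peak, under the regularity assumptions of Section 2. Put $\gamma=2$, $\Lambda=N^2$ if the peak is smooth, and $\gamma=1$, $\Lambda=N^{3/2-\nu}$ if it has a corner, where $\nu>0$ is fixed and small. For a small fixed error probability, every constant learning parameter and every balanced choice of teams made before the actions are drawn require

$$\Omega\!\left(\left(\frac{N^{2\gamma}}{n}+\min\{n,\Lambda\}\right)\log N\right)$$

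iterations (Theorem 1). Algorithm A1 attains this order for all $n\le\Lambda$ (Theorem 2). In that range, additional teams therefore gain at most a constant factor. The largest possible speedup is of order $N^\gamma$, and for a corner the speedup falls again beyond $n=N$.

The closest quantitative results concern estimation-of-distribution algorithms. Sudholt and Witt [6] obtained tight bounds on the function OneMax. They showed that fluctuations limit the useful step size, and that a coupon collector effect contributes a logarithm. Doerr and Zheng [7] found the fixation time of a single neutral bit. For their linear update rule it is of order $n/b^2$ in the present notation, $b$ being the learning parameter. In those settings a bit is neutral or has a fixed preferred value. In the Goore game, the preferred action of a player depends on all the others. Recent rates for gradient learners with a common reward [8] assume conditions that exclude suboptimal stationary points, whereas the Goore game has many such points. No earlier determination of the convergence time of $L_{R-I}$ or A1 in this game, as a function of $N$, is known to the author.

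Several ideas are borrowed. The use of all combinations of independent samples is known as product-form estimation [9], and its variance is analysed through Hoeffding's decomposition [10]. Exponential supermartingales are the classical means of bounding wrong convergence [3]. The fact that selection towards an intermediate optimum drives individual coordinates to the boundary goes back to Wright [11].

Section 2 describes the model, and Section 3 collects estimates for one step. The lower bound is derived in Section 4 and the matching upper bound in Section 5. Section 6 lists the resulting speedups, and conclusions are drawn in Section 7.

## 2. Problem formulation and algorithm

The $n$ members of module $i$ share a probability $x_i(k)$ of choosing the action $\alpha_1$ rather than $\alpha_2$. Initially $x_i(0)=1/2$. At each instant, all $nN$ automata draw their actions independently.

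A *team* consists of one member of each module. A *balanced roster* is a list of $m$ teams in which every automaton appears exactly $m/n$ times. The roster, and $m$, may change with $k$ and depend on the past, but they are fixed before the current actions are drawn.

Let $a_i^t$ be 1 if the member of module $i$ in team $t$ chooses $\alpha_1$, and 0 otherwise. Put $S^t=\sum_i a_i^t$. Team $t$ receives a payoff $\beta^t\in[0,1]$ whose law depends only on $S^t$ and whose mean is $g(S^t/N)$. Given the actions, the payoffs are independent. The update is

$$x_i(k+1)=x_i(k)+\frac bm\sum_{t=1}^m\beta^t\,(a_i^t-x_i(k)),\qquad 0<b\le1. \tag{1}$$

With $n$ disjoint teams, (1) is Algorithm A1. With $n=1$, Algorithm A1 is $L_{R-I}$. Larger rosters give the recombination proposed in [2]. Write $g_j=g(j/N)$.

**Assumption 1.** *The function $g:[0,1]\to(0,1)$ is continuous and does not depend on $N$. For some $u^*\in(0,1)$ it is $C^3$ on $[0,u^*]$ and on $[u^*,1]$, with $g'>0$ on $[0,u^*)$ and $g'<0$ on $(u^*,1]$. One of the following holds.*

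- *Smooth peak ($\gamma=2$): $g\in C^3[0,1]$ and $g''(u^*)<0$.*
- *Corner ($\gamma=1$): the left and right derivatives at $u^*$ satisfy $g'_->0>g'_+$.*

Put $\Delta=N^{-\gamma}$. Fix $\nu\in(0,1/8]$, and define $\Lambda$ as in Section 1.

**Assumption 2.** *There is an $l$ with $g_l-g_j\ge c_*\Delta$ for all $j\ne l$, where $c_*>0$ is fixed.*

**Assumption 3** (for the upper bound only). *$E[(\beta^t)^2\mid S^t=j]$ changes by at most $C_*/N$ when $j$ changes by one, where $C_*$ is fixed.*

**Remark 1.** Assumption 2 excludes only those $N$ for which the two best grid points nearly tie. Assumption 3 holds for noise-free payoffs, for binary payoffs, and for the uniform noise of [2]. The unimodal example of [2], with $g(u)=0.9\exp(-(u-0.3)^2/0.01)$, satisfies all three assumptions for $N\not\equiv5\pmod{10}$.

For an error probability $\delta$, the *convergence time* $T$ is the least $k_0$ such that

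$$\Pr\{S^1(k)=l\}\ge1-\delta\quad\text{for all }k\ge k_0 .$$

If there is no such $k_0$, then $T=\infty$.

Throughout, $N$ is sufficiently large. The positive constants $c,C$ may change from line to line. They depend only on $g,c_*,C_*,\nu$, and in particular not on $N,n,b$ or the rosters.

## 3. Analysis

*Definitions*

$$\eta=\frac bn,\qquad \rho=\frac{b^2}{n},\qquad d_j=g_{j+1}-g_j,\qquad v_i=x_i(1-x_i),$$

$$H=\sum_i v_i,\qquad z=\sum_i x_i-l,\qquad V=z^2+H.$$

Let $P_x,E_x$ refer to a single play $(a,\beta)$ in state $x$, with $S=\sum_i a_i$. Then $H$ is the variance of $S$, and $V=E_x(S-l)^2$. The functions $F_r(x)=E_x\beta^r$ are multilinear. For a set $B$ of players, with $\partial_B=\prod_{i\in B}\partial_i$,

$$E_x\Big[\beta^r\prod_{i\in B}(a_i-x_i)\Big]=\partial_BF_r(x)\prod_{i\in B}v_i. \tag{2}$$

Write $F=F_1$ and $f_i=\partial_iF=E_x\,d_{S-a_i}$.

A superscript $+$ denotes the value at the next instant. In one-step estimates, $E$ is conditional on the past. Put $y=x^+-x$ and $\xi=y-Ey$. By (2), $Ey_i=bv_if_i$ for every roster. Also,

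$$H^+=H+\sum_i(1-2x_i)y_i-\|y\|^2. \tag{3}$$

Two standard inequalities will be used repeatedly. By the Berry–Esseen theorem, the distribution function of $S$ is within $C/\sqrt H$ of the normal one with the same mean and variance. In particular, $P_x\{S=l\}\le C/\sqrt H$. By the Burkholder–Rosenthal inequality [12], martingale differences $X_k$ satisfy, for $p\ge2$,

$$E\Big|\sum X_k\Big|^p\le C_p\Big[E\Big(\sum E[X_k^2\mid\text{past}]\Big)^{p/2}+\sum E|X_k|^p\Big].$$

### 3.1. *Mean increments*

**Lemma 1.**

(a) *$d_j\ge c\Delta$ for $j<l$, and $d_j\le-c\Delta$ for $j\ge l$. Further,*

$$|d_j|\le C\min\{1/N,\ \Delta(1+|j-l|)\},\qquad -C\Delta\le d_{j+1}-d_j\le CN^{-2}.$$

*Consequently $|f_i|\le C\min\{1/N,\Delta(1+\sqrt V)\}$ and $0\le g_l-F\le C\Delta V$.*

(b) *If $|z|>N^{2/3}$, then $f_i\operatorname{sgn}z\le-cN^{-(\gamma+2)/3}$ for all $i$.*

(c) *There is a constant $q$ such that, with $\zeta=z-q\sqrt H$ and $\kappa=\Delta H^{\gamma/2-1}$,*

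$$f_i=-A_i\zeta+O(\kappa)\quad\text{for some }0\le A_i\le C\kappa,$$

*whenever $|z|\le N^{2/3}$ and $H\ge\sqrt N$.*

*Proof.* Unimodality gives $|l-Nu^*|<1$. For a smooth peak $|g'(u)|\asymp|u-u^*|$, and for a corner $|g'|\asymp1$. In both cases $g(u)-Cu^2$ is concave. These facts give (a), with Assumption 2 covering $j=l-1,l$.

They also give (b), because Hoeffding's inequality shows that $|S-E_xS|\le N^{2/3}/2$ except with probability $2e^{-cN^{1/3}}$.

For (c) with a smooth peak, Taylor expansion gives $f_i=N^{-1}g'(E_xS/N)+O(N^{-2})$. Hence $q=0$ will do.

For a corner, $Nd_j$ equals $g'_-$ for $j<l$ and $g'_+$ for $j\ge l$, up to an error $O(|j-l|/N+I\{|j-l|\le1\})$. Let $\Phi$ be the standard normal distribution function, and put $\Gamma(t)=g'_-\Phi(-t)+g'_+\Phi(t)$. The Berry–Esseen theorem gives

$$Nf_i=\Gamma(z/\sqrt H)+O\big(H^{-1/2}+(|z|+\sqrt H)/N\big).$$

The decreasing function $\Gamma$ has a unique zero $q$, and $|\Gamma(q+t)|\asymp\min\{1,|t|\}$. Since $H\le N$, the error is $O(H^{-1/2}+|\zeta|/N)$. Finally $|\zeta|/N=o(\min\{1,|\zeta|/\sqrt H\})$, so this part of the error can be absorbed in $A_i\zeta$. ∎

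### 3.2. *Fluctuations*

The next lemma shows that no balanced roster changes the order of the fluctuations.

**Lemma 2.** *For every state and every balanced roster:*

(a) *$c\rho Q\le E(\sum_i e_i\xi_i)^2\le\rho Q$ for all real $e_1,\dots,e_N$, where $Q=\sum_i e_i^2v_i$;*

(b) *$E(\sum_i\xi_i)^4$ and $E\|\xi\|^4$ are at most $C\rho(H+H^2)$;*

(c) *$E\xi_i^4\le C\rho(\rho+N^{-2})$.*

*Proof.* Generate the payoff of each team from its actions and an independent uniform variable $U^t$. For a function $h$ of the $N+1$ independent inputs $(a,U)$, put

$$\mathcal Ah=\frac1m\sum_t h(a^t,U^t)-E_xh.$$

Write $h-E_xh=\sum_{B\ne\emptyset}h_B$, where $h_B$ depends only on the inputs in $B$ and has mean zero in each of them. Two teams contribute a covariance $\|h_B\|_2^2$ if they share all the inputs in $B$, and all other cross terms vanish. By balance, at most a fraction $1/n$ of the ordered pairs of teams share any given input. Hence $\|\mathcal Ah\|_2\le n^{-1/2}\|h\|_2$.

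Also $\|\mathcal Ah\|_\infty\le2\|h\|_\infty$. By the Riesz–Thorin theorem, the $L^4$ operator norm is at most the geometric mean of these two norms. Thus

$$E|\mathcal Ah|^4\le\frac4n\,E_x|h|^4. \tag{4}$$

Put $L=\sum_i e_i(a_i-x_i)$, so that $\sum_i e_i\xi_i=b\,\mathcal A(\beta L)$. The upper bound in (a) follows. For $e_i=\pm1$, (4) gives $E(\sum_i e_i\xi_i)^4\le4\rho(H+3H^2)$. Averaging over random signs completes (b).

Next put $\bar g=g(E_xS/N)$, and write

$$\beta L=\bar gL+(g_S-\bar g)L+(\beta-g_S)L. \tag{5}$$

By balance, $\mathcal AL$ is the mean of $n$ independent copies of $L$. The image of the first term therefore has $L^2$ norm $\bar g\sqrt{Q/n}$.

For the second term, $|g_S-\bar g|\le C|S-E_xS|/N$ and $E_x[(S-E_xS)^2L^2]\le(3H+1)Q$. Its image has norm $O(\sqrt{Q/(nN)})$.

Given the actions, the image of the third term is a mean of $m$ independent centred variables. It can only increase the second moment. This proves the lower bound in (a).

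For $L=a_i-x_i$, the three images have fourth moments $O(n^{-2})$, $O(n^{-1}N^{-2})$ and $O(m^{-2})$, the second by (4). This proves (c). ∎

## 4. Lower bound on the convergence time

Assumptions 1 and 2 are in force in this section, and the balanced rosters are arbitrary. It is shown first that accuracy forces $\eta=O(\Delta)$, and then that $H$ cannot decay quickly.

### 4.1. *Size of the learning parameter*

**Lemma 3.** *There are constants $K,\varepsilon_0,c_0>0$ with the following property. Start the process from a state with $V=R^2\ge1$ and $H=H_0$. Suppose that*

$$|f_i|\le\frac{\varepsilon_0\eta}{1+\sqrt{H_0}}\quad\text{for all }i,\text{ throughout }\{V\le KR^2\}.$$

*Then $P_{x(k)}\{S=l\}\to0$ with probability at least $c_0$.*

*Proof.* Let $\tau$ be the first instant with $V>KR^2$. From $\tau$ onwards, replace all payoffs by $1/2$, so that the mean increments vanish. Lemma 2 still applies. The constants $c,C$ below do not depend on $K$.

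For small $\varepsilon_0$, (3) and Lemma 2 give

$$-C\rho H\le EH^+-H\le-c\rho H.$$

Hence $H(k)$ is a supermartingale tending to zero, and $J=\sum_k\rho H(k)$ satisfies $EJ\asymp H_0$.

Let $Y=\sum_i(1-2x_i)y_i$. Since $0\le H^+\le H+Y$,

$$(H^+)^2\le HH^++HY+Y^2+|Y|\,\|y\|^2.$$

Here $|EY|\le\varepsilon_0\rho H$, $EY^2\le\rho(H+\varepsilon_0^2H^2)$ and $E\|y\|^4\le C\rho(H+H^2)$. By the Cauchy–Schwarz inequality, the last term has mean at most $C\rho(H+H^{3/2}+\varepsilon_0H^2)$. For small $\varepsilon_0$ it follows that

$$E(H^+)^2\le H^2-c\rho H^2+C\rho H.$$

Summing gives $E\sum_k\rho H(k)^2\le CR^4$. The conditional mean of $\sum_{j\ge k}\rho H(j)$ at instant $k$ is at most $CH(k)$. Therefore $EJ^2\le CR^4$ as well.

Write $z(k)=z(0)+M_k+D_k$, where $M$ is a martingale and $D$ is the sum of the mean increments. Lemma 2 and the Burkholder–Rosenthal inequality give

$$EM_\infty^2\asymp H_0,\qquad EM_\infty^4\le CR^4,\qquad E\sup_k|D_k|\le\frac{\varepsilon_0\,EJ}{1+\sqrt{H_0}}\le C\varepsilon_0R.$$

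Thus $z(0)+M_\infty$ has second moment at least $cR^2$ and fourth moment at most $CR^4$. By the Paley–Zygmund inequality, its modulus exceeds $cR$ with probability at least a constant $2c_0$. The maximal inequalities for $H$ and $M$ give $\Pr\{\tau<\infty\}\le C/\sqrt K$.

Take $K$ large and $\varepsilon_0$ small. Then, with probability at least $c_0$, the payoffs are never replaced and $z(k)$ has a nonzero limit. On this event, $P_{x(k)}\{S=l\}\le H(k)/z(k)^2\to0$. ∎

Put $\delta_0=\min\{c_0/4,1/8\}$, and let $\delta\le\delta_0$.

**Lemma 4.** *There is a constant $K_1\ge1$ such that $T\le N^5$ implies $\eta\le K_1\Delta$.*

*Proof.* Since $T$ is finite, the event $P_{x(k)}\{S=l\}\to0$ has probability at most $\delta$. Lemma 3, applied at the initial state with $|f_i|\le C/N$, then shows that $\eta\le CN^{-1/2}$. Hence either $b\le1/2$ or $m\ge n\ge c\sqrt N$.

Choose $c_1>0$ with $\max g\le1-2c_1$. By Hoeffding's inequality, with probability $1-o(1)$ every one of the first $N^5$ steps satisfies $(b/m)\sum_t\beta^t\le1-c_1$. On such a step,

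$$x_i^+\ge c_1x_i,\qquad 1-x_i^+\ge c_1(1-x_i).$$

Therefore $v_i\le v_i^+/c_1^2$ and $|y_i|\le v_i^+/c_1$. So $V^+<1$ implies $V\le R_0^2$, for a constant $R_0$.

Enlarge $R_0$ so that $P_x\{S=l\}\ge1/2$ also implies $V\le R_0^2$. This is possible by the Berry–Esseen and Chebyshev inequalities.

The region $V\le R_0^2$ does not contain the initial state. By Markov's inequality, it is entered by time $T$ with probability at least $1-2\delta$. So, with probability at least $1/2$, it is entered at a state with $V\ge1$. On $\{V\le KR_0^2\}$, Lemma 1 gives $|f_i|\le C\Delta$.

If $\eta/\Delta$ exceeded a sufficiently large constant, Lemma 3 would apply at the time of entry. The error probability would then be at least $c_0/2>\delta$. ∎

### 4.2. *Decay of the variance*

**Lemma 5.** *If $\max\{\eta,1/\Lambda\}\le\bar\eta\le K_1\Delta$, then $T\ge c\log N/(b\bar\eta)$.*

*Proof.* A function $G\le CH$ will be constructed such that $G(x(0))\ge cN$ and

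$$EG^+\ge(1-Cb\bar\eta)G,\qquad \operatorname{Var}G^+\le C\rho N\qquad\text{whenever }G\ge N^{1-2\nu}. \tag{6}$$

Since $\rho\le K_1/N$, Lemma 2(c) gives $E\|\xi\|^4\le C\rho N$. Put $\bar x=x+Ey$. Consider a sum $\sum_i\psi(x_i)$, with $\psi$ a fixed $C^2$ function. By Taylor expansion and Lemma 2(a), its change from $\bar x$ to $x^+$ has

$$\text{mean }O(\rho H)\quad\text{and second moment }O(\rho N). \tag{7}$$

Let $c_2$ be a small constant, to be fixed below.

*Case 1: $\bar\eta>c_2N^{-(\gamma+2)/3}$.*

For large $N$ this forces $\gamma=1$. Then $|f_i|\le C\bar\eta$, and $G=H$ satisfies (6) by (3) and (7).

*Case 2: $\bar\eta\le c_2N^{-(\gamma+2)/3}$.*

Since $|u^*-1/2|<1/2$, there are a constant $\omega>0$ and a concave $C^2$ function $\psi$ with

$$\psi(0)=\psi(1)=0,\qquad |\psi'|\le1-\omega,\qquad \psi(1/2)\ge|u^*-1/2|+\omega.$$

Note that $\psi(t)\asymp t(1-t)$. Let $\chi(t)=t^2/2$ for $|t|\le1$, and $\chi(t)=|t|-1/2$ otherwise. Define

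$$G=\sum_i\psi(x_i)-\chi(\zeta).$$

Then $G\le CH$ and $G(x(0))\ge\omega N/2$. Suppose that $G\ge N^{1-2\nu}$. Then $H\ge cN^{3/4}$ and $\kappa\le C/\Lambda\le C\bar\eta$.

Consider first the segment from $x$ to $\bar x$. Along it, $H$ changes by a factor $1+O(1/N)$, $\zeta$ changes by $O(1)$, and $\partial_i\zeta=1+o(1)$. Hence $|\partial_iG|\le3$ on the segment. If $|\zeta(x)|$ exceeds a suitable constant, then moreover $\partial_iG\operatorname{sgn}\zeta\le-\omega/2$ on the segment. The mean value theorem and Lemma 1(b), (c) now give

$$G(\bar x)-G(x)\ge\begin{cases}-Cb\bar\eta H,&|z|\le N^{2/3},\\ c\,bHN^{-(\gamma+2)/3},&|z|>N^{2/3}.\end{cases} \tag{8}$$

Consider next the step from $\bar x$ to $x^+$. The change of $z$ has mean zero and second moment at most $\rho H$. For $s\ge0$ and $t>0$,

$$|\sqrt s-\sqrt t|\le\frac{|s-t|}{\sqrt t},\qquad \Big|\sqrt s-\sqrt t-\frac{s-t}{2\sqrt t}\Big|\le\frac{(s-t)^2}{2t^{3/2}}.$$

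Together with (7) and $H\ge cN^{3/4}$, these show that the change of $\sqrt H$ has mean and second moment $O(\rho H)$. The same then holds for $\zeta$. It also holds for $\chi(\zeta)$, because $\chi'$ is bounded and Lipschitz. Thus

$$EG^+\ge G(\bar x)-Cb\eta H,\qquad \operatorname{Var}G^+\le C\rho N.$$

If $|z|>N^{2/3}$, the gain in (8) exceeds this loss, provided $c_2$ is small. If $|z|\le N^{2/3}$, then $H\le C(G+N^{2/3})\le CG$. This establishes (6).

In both cases, let $\lambda=Cb\bar\eta$ be the rate in (6), and put $k_1=\lfloor\nu\log N/(2\lambda)\rfloor$. Then $(1-\lambda)^{-k_1}\le N^\nu$. Stop the process $(1-\lambda)^{-k}G(x(k))$ when $G$ first falls below $N^{1-2\nu}$. The result is a submartingale starting above $cN$. Up to time $k_1$, its martingale part has variance at most

$$Ck_1N^{2\nu}\rho N\le CN^{1+2\nu}\log N=o(N^2).$$

Stopping by time $k_1$ would require a fall to below $N^{1-\nu}$. By Chebyshev's inequality, this has probability $o(1)$. Hence $H(k_1)\ge cN^{3/4}$ with probability $1-o(1)$. It follows that $\Pr\{S^1(k_1)=l\}=o(1)$, and so $T>k_1$. ∎

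Suppose that $T\le N^5$. By Lemma 4 and $b\le1$, Lemma 5 applies with

$$\bar\eta=\min\{K_1\Delta,\ \max\{1/n,1/\Lambda\}\}.$$

Since $b\le\min\{1,K_1n\Delta\}$, the product $b\bar\eta$ is at most both $K_1^2n\Delta^2$ and $1/\min\{n,\Lambda\}$. If $T>N^5$, the bound below is immediate. This proves the first main result.

**Theorem 1.** *Under Assumptions 1 and 2, there are $\delta_0,c>0$ such that the following holds for all sufficiently large $N$. For every $\delta\le\delta_0$, every $n\ge1$, every $b\in(0,1]$ and every choice of balanced rosters, algorithm (1) satisfies*

$$T\ge c\left(\frac{N^{2\gamma}}n+\min\{n,\Lambda\}\right)\log N.$$

**Remark 2.** The bound holds for each individual $g$, even without payoff noise, and it does not involve $m$. It is therefore not a statistical bound on the number of payoffs needed to locate the peak. Its source is the first term of (5), the sampling noise of the automata themselves, which is the same for all balanced rosters.

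## 5. Parallel algorithm

In this section Assumptions 1–3 hold, $n\le\Lambda$, and Algorithm A1 is run with

$$b=\varepsilon\min\{1,n\Delta\}.$$

The small constant $\varepsilon$ is fixed before $N$ is taken large. Constants do not depend on $\varepsilon$ unless it appears as a subscript. Put $\vartheta=\Delta/\eta$. Then

$$\vartheta\ge\frac1\varepsilon,\qquad \frac{\varepsilon}{N^2}\le\eta\le\frac\varepsilon N,\qquad \frac{b^2}{N^2}\le\rho,\qquad \frac1\rho=\frac1{\varepsilon^2}\max\Big\{\frac{N^{2\gamma}}n,\ n\Big\}. \tag{9}$$

The increment $y$ is now a sum of $n$ independent copies of $\eta\beta(a-x)$.

### 5.1. *Accuracy*

To obtain the exact order, the error probability must be bounded uniformly in $N$ with $\varepsilon$ constant. A union bound over the players or over time would lose this. The following occupation estimate is used instead.

**Lemma 6.** *If $\vartheta\le N^{1/7}$ and $1\le M\le N^{1/7}$, then*

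$$E\sum_k\rho H(k)\,I\{V(k)\le M\}\le C\vartheta M.$$

*Proof.* Consider a state with $H\le N^{1/3}$, and put $\mathcal E=\sum_i v_if_i^2$. Let

$$w_B=\eta^{|B|}E_x\Big[\beta^{|B|}\prod_{i\in B}(a_i-x_i)\Big],\qquad w_\emptyset=1.$$

By (2) and Assumption 3,

$$w_{\{i\}}=\eta v_if_i,\qquad |w_{\{i,j\}}|\le C\eta^2v_iv_j/N,\qquad |w_B|\le\prod_{i\in B}(2\eta v_i).$$

Put $W_1=2\sum_i|w_{\{i\}}|$ and $W_2=\sum_{|B|\ge2}2^{|B|}|w_B|$. Then

$$nW_1\le2b\sqrt{H\mathcal E}\le1,\qquad nW_2\le C(\rho H^2/N+\rho\eta H^3)\le1.$$

Multilinearity gives $F(x^+)=\sum_A\partial_AF(x)\prod_{i\in A}y_i$. The mean of $\prod_{i\in A}y_i$ is the sum of $w_{B_1}\cdots w_{B_n}$ over the ordered partitions of $A$ into $n$ possibly empty parts. By Lemma 1(a), $|\partial_AF|\le C\Delta2^{|A|}$ for $|A|\ge2$. Dropping the requirement that the parts be disjoint yields

$$\begin{aligned}|EF^+-F-b\mathcal E|&\le C\Delta\big[(1+W_1+W_2)^n-1-nW_1\big]\\&\le C\Delta\big(b^2H\mathcal E+\rho H^2/N+\rho\eta H^3\big)=o(b\mathcal E+\rho\eta H).\end{aligned}$$

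The last step uses $\Delta H\to0$, $\vartheta H/N\to0$ and $\Delta H^2\to0$.

By (3) and Lemma 2(a), there is a constant $c_3>0$ such that

$$EH^+\le H+b\sqrt{H\mathcal E}-c_3\rho H\le H-\frac{c_3}2\rho H+\frac{b\mathcal E}{2c_3\eta}.$$

Hence $\mathcal L=H+(g_l-F)/(c_3\eta)$ satisfies $E\mathcal L^+\le\mathcal L-c\rho H$ when $H\le N^{1/3}$.

By Lemma 1(a), $H\le\mathcal L\le C_1\vartheta V$ for a constant $C_1$. Put $M'=2C_1\vartheta M$, which is less than $N^{1/3}$. Then $\min\{\mathcal L,M'\}$ is a supermartingale with values in $[0,M']$. Its mean decrease is at least $c\rho H$ whenever $V\le M$. Summing over $k$ proves the lemma. ∎

For $r\ge2$, define

$$\varphi_r(t)=-\log_r(1-t+t/r),\qquad Z_r(x)=\sum_i\varphi_r(x_i)-l.$$

The function $\varphi_r$ is convex and increases from 0 to 1, and $E_xr^{l-S}=r^{-Z_r}$.

Lemma 1(a) gives $d_j\le-c\Delta+C\Delta(l-j)_+$. Since $(l+1-S)_+\le r^{l-S}$, it follows that $f_i\le-c\Delta+C\Delta r^{-Z_r}$. Fix a constant $r$ so large that $\log_r2<u^*/2$ and

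$$Z_r\ge1/2\ \Longrightarrow\ f_i\le-c\Delta\ \text{ for all }i. \tag{10}$$

Put $\varphi=\varphi_{r^2}$ and $Z=Z_{r^2}$. Then $Z(x(0))\le0$.

The identity $E_xr^{-2a_i}=(E_xr^{-a_i})^2+v_i(1-1/r)^2$ shows that $\varphi_r(x_i)-\varphi(x_i)\ge cv_i$. Also $0\le x_i-\varphi(x_i)\le Cv_i$. Hence

$$Z\le Z_r-cH,\qquad |z-Z|\le CH. \tag{11}$$

**Lemma 7.** *The probability that $Z(x(k))\ge3/4$ for some $k\le N^5$ is at most $C\vartheta^{37}e^{-c\vartheta}$.*

*Proof.* Put $\theta=c_4\vartheta$, with $c_4$ a small constant. For small $\varepsilon$, $\theta\ge1$.

Add the $n$ independent summands of $y$ one at a time. Each intermediate point $\tilde x$ lies in the unit cube. One summand changes $Z$ by

$$X=\eta\beta\sum_i\varphi'(\tilde x_i)(a_i-x_i)+O(\eta^2\|a-x\|^2),$$

where $c\le\varphi'\le C$. Thus $|\theta X|\le C\theta\eta N\le1$ and $EX^2\le C\eta^2H$. Using $e^t\le1+t+t^2$ for $|t|\le1$ gives

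$$Ee^{\theta X}\le\exp\Big(\theta\eta\Big[\sum_i\varphi'(\tilde x_i)v_if_i+Cc_4\Delta H\Big]\Big).$$

Here $v_i,f_i,H$ are evaluated at $x$.

If $Z_r(x)\ge1/2$, the bracket is nonpositive by (10), provided $c_4$ is small. In that case $Ee^{\theta Z^+}\le e^{\theta Z}$.

In every state, the bracket is at most $CH\min\{1/N,\Delta(1+\sqrt V)\}$. For small $\varepsilon$, the total exponent over the $n$ summands is therefore at most both $\theta/16$ and $C\vartheta^2\rho H(1+\sqrt V)$.

If $Z_r(x)<1/2$, then (11) gives $1/2-Z\ge cH$, and hence $\sqrt V\le C(3/2-Z)$. So $e^{\theta Z}\le Ce^{\theta/2-c\sqrt V}$. Using $e^t-1\le te^t$, one obtains in all states

$$Ee^{\theta Z^+}-e^{\theta Z}\le C\vartheta^2e^{9\theta/16}\,\rho He^{-c\sqrt V}. \tag{12}$$

It remains to bound $E\sum_{k<N^5}\rho He^{-c\sqrt V}$. If $\vartheta\le N^{1/7}$, apply Lemma 6 at each integer level $M$. The states with $V>\lfloor N^{1/7}\rfloor$ contribute $o(1)$, so the sum is at most $C\vartheta$. If $\vartheta>N^{1/7}$, the sum is at most $N^5\le\vartheta^{35}$, since $\rho H\le1$.

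Stop when $Z\ge3/4$, sum (12), and apply Markov's inequality. The required probability is at most $e^{-3\theta/4}(1+C\vartheta^{37}e^{9\theta/16})$. ∎

Interchanging the two actions gives the same bound for

$$\bar Z=\sum_i\varphi(1-x_i)-(N-l),$$

with $r$ chosen large enough for both statements.

### 5.2. *Speed of convergence*

Say that player $i$ *freezes* at the first instant when $\min\{x_i,1-x_i\}\le\eta N^{-2}$. The action that is unlikely at that instant is its *rare action*.

**Lemma 8.** *From any state, the probability that module $i$ ever plays $\alpha_1$ is at most $Cx_i/\eta$. For each constant $K$, if $x_i\le K\eta$, then player $i$ has frozen within $C/\rho$ steps with probability at least $c_K>0$. The same statements hold with the actions interchanged.*

*Proof.* Let $\tilde E$ refer to the process in which module $i$ is forced to play $\alpha_2$. Then $x_i(k)$ is nonincreasing. Since $\min g>0$,

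$$\tilde Ex_i(k)\le(1-cb)^kx_i(0),\qquad \tilde E\sum_k nx_i(k)\le Cx_i(0)/\eta.$$

On the event that module $i$ avoids $\alpha_1$ before time $k$, the true law has density $\prod_{t<k}(1-x_i(t))^n$ with respect to the forced law. The first statement follows.

Now let $x_i(0)\le K\eta$. By Markov's inequality, with probability at least $1/2$ under the forced law, the density is at least $e^{-CK}$ and $x_i\le\eta N^{-2}$ after $C\log N/b$ steps. Finally, $\log N/b\le1/\rho$. ∎

The mean increment of a single player is hard to control. For two players, its main part cancels in the difference of their log-odds.

**Lemma 9.** *There is a constant $K_\varepsilon$ with the following property. From any interior state and for any two players, the expected time until one of their probabilities is within $K_\varepsilon\eta$ of 0 or 1 is at most $C_\varepsilon/\rho$.*

*Proof.* Suppose that both $x_i$ and $x_j$ are farther than $K\eta$ from 0 and 1. Put

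$$w=\log\frac{x_i}{1-x_i}-\log\frac{x_j}{1-x_j},\qquad \Sigma=\frac1{v_i}+\frac1{v_j},\qquad t_i=\frac{y_i}{v_i},\qquad t_j=\frac{y_j}{v_j}.$$

Then $\Sigma\ge\max\{8,e^{|w|/2}\}$ and $\eta\Sigma\le4/K$. By symmetry, assume that $w\ge0$.

The log-odds of player $i$ change by

$$\log\frac{1+(1-x_i)t_i}{1-x_it_i}=t_i+\frac{2x_i-1}2t_i^2+O(|t_i|^3)\qquad(|t_i|\le1/4).$$

Since $b\le1/2$, the numerator and denominator always lie in $[1/2,1+|t_i|]$. Hence, without any restriction on the step,

$$e^{|w^+-w|/2}\le C(1+|t_i|+|t_j|). \tag{13}$$

Rosenthal's inequality and (9) give

$$E|t_i|^3\le C\big[(\rho/v_i)^{3/2}+\eta\rho/v_i^2+(b/N)^3\big]\le C\rho\Sigma(K^{-1/2}+N^{-1}), \tag{14}$$

and likewise for $t_j$. Define

$$\mu=E\Big[t_i-t_j+\frac{2x_i-1}2t_i^2-\frac{2x_j-1}2t_j^2\Big],\qquad \sigma^2=E(t_i-t_j)^2.$$

By Lemma 2(a) and (9), $\sigma^2\asymp\rho\Sigma$. To bound $\mu$, note first that Lemma 1(a) gives

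$$E(t_i-t_j)=-b(x_i-x_j)\,\partial_i\partial_jF\ge-CbN^{-2}\ge-C\rho/\varepsilon.$$

Next, Assumption 3 gives $Et_i^2=(\rho/v_i)(F_2+O(1/N))+O(\rho)$, where $F_2\ge c$. Finally, there is the identity

$$\frac{2x_i-1}{v_i}-\frac{2x_j-1}{v_j}=(\Sigma-4)\tanh(w/2).$$

Together these yield

$$\mu\ge\rho\Sigma\big(c\tanh(w/2)-C_\varepsilon e^{-w/2}-C/N\big).$$

So there are constants $A,w_0>0$ and $c_5\in(0,1/2]$, independent of $K$, such that $\mu\ge-A\sigma^2$ for $w\ge0$ and $\mu\ge c_5\sigma^2$ for $w\ge w_0$.

Choose a smooth positive function $p$ on $(0,\infty)$ as follows. On $(0,w_0]$ it equals $\sinh(3Aw)$. On $[w_0,\infty)$ it satisfies $(\log p)'\ge-c_5$, with equality beyond $w_0+1$. Put $\Psi(w)=\int_{|w|}^\infty p$.

The function $\Psi$ is smooth and even, and it is comparable to $e^{-c_5|w|}$. Its first three derivatives are bounded by $C_\varepsilon\Psi$. On $[0,w_0]$ one has $Ap-p'/2\le-A/2$, and beyond $w_0$ one has $-c_5p-p'/2\le-c_5p/2$. Therefore

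$$\Psi'\mu+\tfrac12\Psi''\sigma^2\le-c_\varepsilon\rho\Sigma\Psi.$$

The remainder in the second-order expansion of $\Psi(w^+)$ in $(t_i,t_j)$ is at most $C_\varepsilon\Psi(w)(|t_i|^3+|t_j|^3)$. For small steps this is Taylor's theorem, and for the others it follows from (13). By (14), a sufficiently large $K=K_\varepsilon$ gives

$$E\Psi(w^+)\le\Psi(w)-c_\varepsilon\rho\Sigma\Psi(w)\le\Psi(w)-c_\varepsilon\rho.$$

The last step uses $\Sigma\ge e^{|w|/2}$ and $c_5\le1/2$. Since $\Psi$ is positive and bounded, optional stopping completes the proof. ∎

These estimates can now be combined. Given $\delta$, use Lemma 7 to choose $\varepsilon$ so that, with probability at least $1-\delta/2$, both $Z$ and $\bar Z$ stay below $3/4$ up to time $N^5$.

The state is always interior, since $b<1$. By Lemmas 8 and 9, for each pair of players and each block of $C_\varepsilon/\rho$ steps, the conditional probability that one of the two has frozen by the end of the block is at least $c_\varepsilon$. Take a union bound over the pairs. With probability $1-o(1)$, all players except possibly one have frozen by time $k_1=\lceil C_\varepsilon\log N/\rho\rceil$.

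By Lemma 8, the probability that some frozen player ever plays its rare action is $O(1/N)$. Until that happens, frozen players only move closer to the boundary.

Let $\tau$ be the first instant by which a frozen player has played its rare action, or at which $\max\{Z,\bar Z\}\ge3/4$. Suppose that $k_1<\tau$ and that all players other than $i$ have frozen by time $k_1$. Let $s$ of these players be near 1. For $k_1\le k<\tau$,

$$Z=s-l+\varphi(x_i)+o(1),\qquad \bar Z=l-1-s+\varphi(1-x_i)+o(1).$$

Hence $s=l$ or $s=l-1$.

If $s=l$, then $Z<3/4$ forces $1-x_i\ge c$. Also $f_i=d_l+O(\eta N^{-2})\le-c\Delta$. Therefore, conditionally on the history up to $k_1$,

$$E\big[x_i(k)\,I\{k<\tau\}\big]\le(1-cb\Delta)^{k-k_1}.$$

Since $b\Delta\ge\rho$, after a further $C_\varepsilon\log N/\rho$ steps either $\tau$ has occurred or $x_i\le\eta N^{-2}$, except with probability $o(1)$. If $s=l-1$, the same argument applies to $1-x_i$.

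The total time is $O_\varepsilon(\log N/\rho)$, which is less than $N^5$. With probability at least $1-\delta/2-o(1)$, all players are then frozen, exactly $l$ of them near 1, and no rare action is ever played again. In view of (9), this proves the second main result.

**Theorem 2.** *Under Assumptions 1–3, for every $\delta\in(0,1)$ there are $\varepsilon,C_\delta>0$ such that the following holds for all sufficiently large $N$ and all $n\le\Lambda$. Algorithm A1 with $b=\varepsilon\min\{1,n\Delta\}$ satisfies*

$$T\le C_\delta\left(\frac{N^{2\gamma}}n+n\right)\log N.$$

*Moreover, with probability at least $1-\delta$, every team plays the same optimal profile at every instant after this bound.*

## 6. Speedup

Let Assumptions 1–3 hold, and fix $\delta\le\delta_0$. Let $T^*(n)$ be the least convergence time over $b\in(0,1]$. Theorems 1 and 2 give Table I. Each entry is valid both for Algorithm A1 and when the minimum is also taken over all balanced rosters.

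**Table I. Optimally tuned convergence time**

| Peak | Module size | $T^*(n)$ | Speedup over $L_{R-I}$ |
|---|---|---|---|
| Smooth | $1\le n\le N^2$ | $\Theta(n^{-1}N^4\log N)$ | $\Theta(n)$ |
| Smooth | $n>N^2$ | $\Omega(N^2\log N)$ | $O(N^2)$ |
| Corner | $1\le n\le N$ | $\Theta(n^{-1}N^2\log N)$ | $\Theta(n)$ |
| Corner | $N\le n\le N^{3/2-\nu}$ | $\Theta(n\log N)$ | $\Theta(N^2/n)$ |
| Corner | $n>N^{3/2-\nu}$ | $\Omega(N^{3/2-\nu}\log N)$ | $O(N^{1/2+\nu})$ |

### 6.1. *Smooth peak*

The first two rows apply to the unimodal example of [2]. The linear speedup reported there persists up to $n=N^2$, and no larger module improves its order. Locating the maximizer to within $1/N$ in this way takes $\Theta(N^4\log N)$ iterations of $L_{R-I}$.

### 6.2. *Corner*

An example is $g(u)=0.9-|u-0.3|$, with $N\not\equiv5\pmod{10}$. Here a module of size $N^{3/2-\nu}$ is slower than one of size $N$ by a factor of order $N^{1/2-\nu}$, even when both are optimally tuned. Once $b$ is of order one, it can no longer grow with $n$. Further members then only weaken the fluctuations that separate the players.

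**Remark 3.** The unimodal simulations of [2] for $N=4$ show a similar effect. With $b=1$, the average number of iterations rises from 13 to 18 to 21 as $n$ goes from 4 to 8 to 16. The theorems above are asymptotic in $N$, and do not predict these particular values.

## 7. Conclusions

The convergence time of Algorithm A1 in the unimodal Goore game has been determined up to a constant factor, under Assumptions 1–3, for a small fixed error probability and module sizes $n\le\Lambda$. In this range, balanced recombination of the members into additional teams cannot improve the order of the time. Over all module sizes and balanced rosters, the best time is $\Theta(N^2\log N)$ for a smooth peak and $\Theta(N\log N)$ for a corner. In each case, Algorithm A1 itself attains it.

The exact order for $n>\Lambda$ is left open. The lower bound does not cover unbalanced rosters, teams formed after the actions are seen, time-varying learning parameters, or other update rules. It shows that, for these games and the uniform initial state, any improvement in order must come from a change of this kind.
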